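# ONE EXTRA TAIL: THE ASYMPTOTICALLY SHARP BONFERRONI FACTOR FOR THE RISK OF THE WINNING CLASSIFIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the best of $d$ fixed classifiers is chosen and scored on one iid sample under 0–1 loss, the Clopper–Pearson interval at level $1-\alpha/d$ covers its risk with probability at least $1-\alpha$. We determine how far the factor $d$ can be lowered. For fixed $d\ge2$, the smallest factor valid for all sample sizes and joint loss laws tends to $(d+1)/2$ as $\alpha\to0$, although the normal approximation gives $d/2$. We also find the exact limit curve between these two values. The transition occurs when the error counts have variance of order $\ln^2(1/\alpha)$. For two classifiers the unadjusted interval is exact in the normal limit, yet at every confidence level it under-covers for some law, even with independent errors and arbitrarily large counts. An explicit table at $n=200$ has coverage below 0.946 at nominal 95%. Finally, in the normal limit an exact tie is least favourable for every dependence that 0–1 losses allow. The sharp symmetric critical value is therefore a quantile of $|\min_j Z_j|$, where simultaneous intervals use $\max_j|Z_j|$.

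## 1 INTRODUCTION

An analyst evaluates a few frozen classifiers on one labelled sample, keeps the one with the fewest errors, and wants a guaranteed interval for its risk. Anonymous (2026), the source paper for this work, supplies one in its Proposition 4: the Clopper–Pearson interval at level $1-\alpha/d$.

**The issue.** On the source's two-candidate grid, that interval never covers less than 0.975 at nominal 95%. The unadjusted interval has worst coverage 0.951 there, and the source leaves it uncertified. Normal theory suggests that it could be certified, because the better of two exchangeable Gaussian estimates needs no two-sided adjustment (Benjamini et al., 2019). We ask how much adjustment is necessary.

**The key observation.** The interval misses when the winner's error count is too low or too high. Any of the $d$ candidates can win with a low count. A high winning count forces a high count for the best candidate, so $d+1$ tails are in play.

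The last tail competes with the others, since a rival close enough to win when lucky tends also to beat an unlucky best candidate. Skewness weakens this competition. Take rare independent errors, let the best candidate have mean count $\lambda$, and let $z$ be the normal critical value. Consider a rival whose mean count lies between
$$\lambda+z\sqrt\lambda+z^2/6\qquad\text{and}\qquad\lambda+z\sqrt\lambda+z^2/3 .$$
Its mean exceeds the best candidate's upper threshold, yet its own lower threshold is below $\lambda$. When this window is much wider than $\sqrt\lambda$, all the tails count in full.

**Contributions.** All results concern a fixed number of fixed classifiers under 0–1 loss.

**(i) Lower bound:** as $\alpha\to0$, all $d+1$ tails are needed, for any fixed split of the error between the two sides (Proposition 1).

**(ii) Transition:** in the same limit we find the exact worst-case miss probability as a function of the count variance (Proposition 2).

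**(iii) Counterexamples:** for two candidates, the unadjusted interval fails at every level (Proposition 3).

**(iv) Large counts:** in the normal limit a tie is least favourable. This gives an interval that is asymptotically valid, and asymptotically exact at ties (Propositions 4 and 5).

## 2 Background and Related Work

**Intervals for a selected mean.** Venter (1988) and Fuentes et al. (2018) find least favourable configurations for independent normal estimates. The closest work is Benjamini et al. (2019). They prove the two-candidate result above by reflection, and they correct the two sides of an interval by different multiplicities. The upper bound in our Proposition 1 is their argument for one selected parameter; our contribution is the matching lower bound. Proposition 4 applies their reflection on each boundary between two winners. It extends the independent case to every correlation matrix that asymptotically tied classifiers can produce.

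**Dependent candidates.** Simultaneous bounds based on a Gaussian maximum are used for classifiers by Westphal & Brannath (2020). Their two-sided form is the projection interval discussed by Andrews et al. (2024). The conditional and hybrid intervals of that paper, and the method of Zrnic & Fithian (2024), adapt to the observed gaps; see also arXiv:2612.38403. Our question is the worst case over the gaps. The preprint arXiv:2612.20565 studies dependent binomials with a different target, the identity of the best candidate.

## 3 Proposed Method

**Setting and target.** Classifiers $h_1,\dots,h_d$, with $d\ge2$, are fixed before an iid sample of size $n$ is drawn. Their 0–1 losses have an arbitrary joint law. Candidate $j$ has risk $r_j$ and error count $S_j$, with variance $\sigma_j^2=nr_j(1-r_j)$. The winner $I$ minimises $S_j$. Every proposition holds for every tie rule.

The Clopper–Pearson interval with tails $(\varepsilon,\varepsilon')$ is
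$$C(s)=\{r:\ \mathbb P(\mathrm{Bin}(n,r)\le s)\ge\varepsilon,\ \ \mathbb P(\mathrm{Bin}(n,r)\ge s)\ge\varepsilon'\}.$$
A *miss* is the event $r_I\notin C(S_I)$. The Bonferroni factor $B$ corresponds to $\varepsilon=\varepsilon'=\alpha/(2B)$.

**Certified interval.** Take $\varepsilon=\varepsilon'=\alpha/(d+1)$.

**Tie-calibrated interval.**

*Step 1.* Put $\hat\sigma^2=S_I(n-S_I)/n$ and retain the candidates with $S_j-S_I\le\hat\sigma^{3/2}$.

*Step 2.* Compute the empirical correlation matrix $\hat\Sigma$ of their losses. If it is undefined, use the certified interval.

*Step 3.* Let $\hat c$ be the $1-\alpha$ quantile of $|\min_jZ_j|$ for $Z\sim N(0,\hat\Sigma)$.

*Output:* $C(S_I)$ with $\varepsilon=\varepsilon'=\Phi(-\hat c)$.

**What they do and do not do.** The first interval is valid at every $n$, and the second only asymptotically. For two candidates at 95% their normal critical values are 2.13 and 1.96, against 2.24 for the source's interval. Both require the empirical winner, whereas the source's guarantee allows any selection rule.

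**A worked example.** Use the source's notation, with ties going to $h_-$. Take $n=200$ and
$$(p_{00},p_{01},p_{10},p_{11})=(0.964,\ 0,\ 0.0084,\ 0.0276).$$
Then $h_+$ has risk 0.0276, $h_-$ has risk 0.036, and $S_-\ge S_+$ always. Direct summation gives, to five decimals,
$$\mathbb P(S_+\le1)=0.02475,\qquad\mathbb P(S_+\ge11)=0.02404,\qquad\mathbb P(S_-\le2)=0.02368 .$$
All three are below 0.025, so the unadjusted 95% interval misses on each of these disjoint events.

| event | probability |
|---|---|
| $S_+\le1$ | $>0.0247$ |
| $S_+=S_-=2$ | $\binom{200}{2}\,0.0276^2\,0.964^{198}>0.0106$ |
| $11\le S_+\le14$ and $S_->S_+$ | $>0.0235\,\{1-(0.964/0.9724)^{186}\}>0.0188$ |

Coverage is thus below 0.946. The inequalities are strict, so nearby tables with both disagreement cells occupied also fail.

## 4 Theoretical Analysis

**Proposition 1 (The sharp factor).** *For every $n$ and every law, $\mathbb P(\mathrm{miss})\le d\varepsilon+\varepsilon'$. If $d$ and $\varepsilon'/\varepsilon$ are fixed and $\varepsilon\to0$, then*
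$$\sup_{n,\ \mathrm{laws}}\mathbb P(\mathrm{miss})=(1-o(1))(d\varepsilon+\varepsilon').$$
*In particular, the smallest Bonferroni factor valid for all $n$ and all laws tends to $(d+1)/2$ as $\alpha\to0$.*

The next result shows where the extra tail appears. For $\varepsilon=\varepsilon'$, let $M_d(\varepsilon,v)$ be the supremum of $\mathbb P(\mathrm{miss})$ over all $n$ and all laws with $\min_j\sigma_j^2\ge v$. Put
$$\psi(\rho)=(1+3\rho)\sqrt{\frac{1-\rho}{1+\rho}},\qquad\rho_*=\frac{\sqrt{33}-3}{6}\approx0.457,\qquad\psi_*=\psi(\rho_*)\approx1.447 .$$
Differentiating $\ln\psi$ shows that $\rho_*$ maximises $\psi$ on $[0,1]$.

**Proposition 2 (The exact transition).** *Fix $d$. Let $\varepsilon\to0$ with $\ln(1/\varepsilon)/\sqrt v\to\kappa\in[0,\infty]$, and put $W=\psi_*\kappa/3$. Then*
$$\frac{M_d(\varepsilon,v)}{\varepsilon}\longrightarrow f_d(W):=1+\sup_{x\in\mathbb R}\{\Phi(x)+(d-1)\Phi(W-x)\}.$$

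The limit rises from $f_d(0)=d$ to $f_d(\infty)=d+1$. For $0<W<\infty$ the supremum is attained at $x=W/2-\ln(d-1)/W$, so $f_2(W)=1+2\Phi(W/2)$. The laws attaining the limit have rare errors, with correlation tending to $\rho_*$ between the best candidate and each rival.

*Proof idea.* Compare the chance that the best candidate wins with a high count and the chance that a rival wins with a low count. Both are approximately normal probabilities. For Gaussian scores their arguments sum to zero. For binomial counts they sum to a skewness term, whose maximum over all paired tables is $W$ (Sections S2 and S3).

**Proposition 3 (No level is certified).** *For every $\alpha\in(0,1)$ there are $c_\alpha>0$ and a sequence of two-candidate problems, with independent errors and $\sigma_1,\sigma_2\to\infty$, on which the unadjusted interval misses with probability at least $\alpha+c_\alpha/\sigma_1$.*

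At a fixed level the excess does vanish as the counts grow. The next two results identify the limit.

**Proposition 4 (A tie is least favourable).** *Let $Z\sim N(0,\Sigma)$ have unit variances and satisfy*
$$1-\Sigma_{ij}\le(1-\Sigma_{il})+(1-\Sigma_{lj})\qquad\text{for all }i,j,l.\tag{1}$$
*Let $J$ minimise $\theta_j+Z_j$. For every $\theta\in\mathbb R^d$ and $z>0$,*
$$\mathbb P(|Z_J|>z)\le\mathbb P(|\min_jZ_j|>z)\le d\,\Phi(-z).$$

Asymptotically tied classifiers satisfy (1), because $1-\Sigma_{ij}$ is then proportional to their disagreement probability, which is a metric. Without (1) the first inequality can fail (Section S5).

*Proof idea.* Enlarge all gaps by a common factor. On each boundary between two winners, this passes probability to the better candidate. Under (1), reflection shows that the better candidate's interval covers at least as often there.

**Proposition 5 (Large counts).** *Fix $d$ and $\alpha$. Consider any sequence of problems in which the count variance of a smallest-risk candidate tends to infinity. The interval with factor $d/2$ and the tie-calibrated interval both have $\limsup\mathbb P(\mathrm{miss})\le\alpha$. If all risks are equal, the tie-calibrated interval has $\mathbb P(\mathrm{miss})\to\alpha$.*

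## 5 Limitations and Conclusion

The sharpness in Propositions 1 and 2 is a limit as $\alpha\to0$. We do not determine the exact finite-sample worst case at a fixed level. For two candidates at 95%, we show only that the unadjusted interval's worst miss probability lies between 0.054 and 0.075. The lower bounds concern Clopper–Pearson intervals with fixed tails, and do not exclude gains from adapting to the observed gaps. Refitted learners are not covered.

**Conclusion.** For the empirical winner, the source's $2d$ tails can be replaced by $d+1$ at every sample size. As $\alpha\to0$, no smaller number gives a distribution-free guarantee. In that limit the last tail disappears exactly when the assumed lower bound on the count variances is much larger than $\ln^2(1/\alpha)$.

## REFERENCES

I. Andrews, T. Kitagawa, and A. McCloskey. Inference on winners. *Quarterly Journal of Economics*, 139:305–358, 2024.

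Anonymous. Same risks, different error bars: Disagreement-aware uncertainty for cross-validated model selection. Submitted to ICLR 2027, 2026.

arXiv:2612.20565. Inferring the winner among dependent binomials, 2026.

arXiv:2612.38403. Adapting to effective multiplicity in the winner's curse problem, 2026.

Y. Benjamini, Y. Hechtlinger, and P. B. Stark. Confidence intervals for selected parameters. arXiv:1906.00505, 2019.

C. Fuentes, G. Casella, and M. T. Wells. Confidence intervals for the means of the selected populations. *Electronic Journal of Statistics*, 12:58–79, 2018.

J. V. Uspensky. *Introduction to Mathematical Probability*. McGraw-Hill, 1937.

J. H. Venter. Confidence bounds based on the largest treatment mean. *South African Journal of Science*, 84, 1988.

M. Westphal and W. Brannath. Evaluation of multiple prediction models: A novel view on model selection and performance assessment. *Statistical Methods in Medical Research*, 29, 2020.

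T. Zrnic and W. Fithian. Locally simultaneous inference. *Annals of Statistics*, 52:1227–1253, 2024.

A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory of Probability and Its Applications*, 57:539–544, 2013.

## S1 TAIL EVENTS AND BINOMIAL QUANTILES

Label the candidates so that $r_1$ is smallest. Let $F_j$ be the distribution function of $S_j$. Candidate $j$'s interval misses on the events
$$L_j=\{F_j(S_j)<\varepsilon\},\qquad H_j=\{1-F_j(S_j-1)<\varepsilon'\},$$
which have probabilities at most $\varepsilon$ and $\varepsilon'$. Stochastic monotonicity of the binomial gives
$$H_l\cap\{S_i\ge S_l\}\subseteq H_i\qquad\text{whenever }r_i\le r_l.\tag{2}$$
Hence
$$\mathrm{miss}\subseteq H_1\cup\bigcup_j\big(L_j\cap\{I=j\}\big),\tag{3}$$
which proves the upper bound of Proposition 1.

**Normal scores.** Put $Q_j(y)=\min\{s:F_j(s)\ge\Phi(y)\}$. Using fresh randomness, draw $\Phi(Y_j)$ uniformly from $(F_j(S_j-1),F_j(S_j)]$. Then $Y_j$ is standard normal and $S_j=Q_j(Y_j)$. For the sample, conditioning on $Y_j=y$ is the same as conditioning on $S_j=Q_j(y)$. With $\Phi(-z)=\varepsilon$ and $\Phi(-z')=\varepsilon'$,
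$$\{S_j<Q_j(-z)\}\subseteq L_j\subseteq\{Y_j<-z\},\qquad\{S_j\ge Q_j(z')+2\}\subseteq H_j\subseteq\{Y_j>z'\}.\tag{4}$$

**Lemma 1.** *There are a polynomial $b$ and absolute constants $c_0,C_0>0$ such that, for $\mathrm{Bin}(n,r)$ with $\sigma=\sqrt{nr(1-r)}\ge C_0$ and $|y|\le c_0\sigma$,*
$$\Big|Q(y)-nr-\sigma y-\frac{(1-2r)y^2}{6}-\frac{b(r)y^3}{\sigma}\Big|\le1+\frac{C_0y^4}{\sigma^2}.$$

*Proof.* Let $G(s)=\operatorname{sgn}(s-nr)\sqrt{2n\,\mathrm{KL}(s/n\,\|\,r)}$, with the Bernoulli relative entropy. Zubkov & Serov (2013) prove that $\Phi(G(s))\le F(s)\le\Phi(G(s+1))$ for integers $1\le s\le n-2$. Thus $|Q(y)-G^{-1}(y)|\le1$ whenever $G^{-1}(y)\in[3,n-3]$.

With $h(u)=(1+u)\ln(1+u)-u$,
$$G(nr+\sigma^2x)^2=2nr\,h((1-r)x)+2n(1-r)\,h(-rx)=\sigma^2\Big(x^2-\frac{1-2r}{3}x^3+\cdots\Big).$$
The series has coefficients polynomial in $r$ and converges uniformly for $|x|\le1/2$. Taking the signed root and inverting gives the expansion. The range condition holds because $nr$ and $n(1-r)$ are at least $\sigma^2$. □

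## S2 ONE RIVAL

In this section and the next, $z\to\infty$ and $z^2=O(\sigma_j)$ for every $j$. Estimates are uniform over $z-1\le|y|\le z+1$, and the error in Lemma 1 is $O(1)$. We use the fact that $\Phi(-z-u/z)/\varepsilon\to e^{-u}$ for fixed $u$. In particular, scores beyond $\pm(z+1)$ have probability $o(\varepsilon)$.

Consider candidate 1 and one rival, labelled 2. Let $\rho$ be the correlation of their losses, and put
$$\sigma=\sigma_1,\quad\mu=n(r_2-r_1)\ge0,\quad\gamma=1-r_1-r_2,\quad\tau=\sigma\sqrt{1-\rho^2},\quad t=\sqrt{\frac{1-\rho}{1+\rho}}.$$
Note that $\sigma_2^2-\sigma_1^2=\gamma\mu$.

**Feasible correlations.** If $\gamma\ge0$, nonnegativity of the probability that both candidates err gives
$$\rho\ge-\sqrt{\frac{r_1r_2}{\gamma+r_1r_2}}\ge-\frac{1-\gamma}{1+\gamma},$$
since $r_1r_2\le(1-\gamma)^2/4$. Complementing both losses handles $\gamma<0$. Hence $|\gamma|\le\min(1,t^{-2})$.

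For $-1<\rho<0$ we have $t>1$ and $|1+3\rho|=|4-2t^2|/(1+t^2)\le2t^2/(1+t^2)$. This gives $|\gamma\psi(\rho)|\le1$. So for all $\rho>-1$,
$$|\gamma|t\le1,\qquad|\gamma\psi(\rho)|\le\psi_*.\tag{5}$$

**Conditional laws.** Write $D_i(y)=Q_i(y)-nr_i$. Given $Y_i=y$, the other count $S_j$ is a sum of independent Bernoulli variables, with
$$\mathbb E[S_j\mid Y_i=y]=nr_j+\rho\frac{\sigma_j}{\sigma_i}D_i(y),\qquad\operatorname{Var}(S_j\mid Y_i=y)=(1+o(1))\,\sigma_j^2(1-\rho^2).\tag{6}$$
The mean is exact because regression on a binary variable is linear. The variance is a nonnegative combination of $Q_i(y)$ and $n-Q_i(y)$, each of which is $1+O(z/\sigma_i)$ times its unconditional mean.

Along a subsequence, a rival is of one of three kinds:

- *far*, if $\mu>3z(\sigma_1+\sigma_2)$;
- *degenerate*, if it is not far and $\tau=O(1)$;
- *regular*, if it is not far and $\tau\to\infty$.

**Lemma 2.** *(a) A far rival has $\mathbb P(S_2\le S_1)=o(\varepsilon)$.*

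*(b) A degenerate rival has $\mathbb P(|Y_2|>z\ge|Y_1|)=o(\varepsilon)$.*

*(c) For a regular rival, put $x(y)=\mathbb E[S_2-S_1\mid Y_1=y]/\tau$ and $\omega=\gamma\psi(\rho)z^2/(6\sigma)$. Then*
$$x(y)=(1+o(1))\,\mu/\tau-(1+o(1))\,ty,\tag{7}$$
$$\mathbb P(S_1\le S_2\mid Y_1=y)=\Phi(x(y))+o(1),\qquad\mathbb P(S_2\le S_1\mid Y_2=-y)=\Phi(\omega-x(y))+o(1).\tag{8}$$
*The same formulas hold with strict inequalities between the counts.*

*Proof.* (a) By Lemma 1, $S_2\le S_1$ forces $|Y_1|>2z$ or $|Y_2|>2z$.

(b) Pass to a subsequence on which $\rho\to\pm1$, so that $1-\rho^2=O(\sigma^{-2})$. If $\rho>0$, both candidates err with probability at most $r_1$, and so
$$\rho^2\le\frac{r_1}{r_2}\cdot\frac{1-r_2}{1-r_1}.$$
Both factors therefore lie in $[\rho^2,1]$. This gives $\sigma_2/\sigma_1=1+O(\sigma^{-2})$ and $r_2=r_1+O(\sigma^{-2})$. If $\rho<0$, the same argument for the complemented second loss, with the two risks put in order, gives these estimates with $1-r_2$ in place of $r_2$.

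By (6) and Lemma 1, given $Y_2=y$ we have $S_1=Q_1(\pm y)+O_P(1)$. For fixed $u>0$, changing the argument of $Q_1$ by $u/z$ changes its value by order $\sigma/z\to\infty$. Hence
$$\mathbb P(|Y_2|>z,\ |Y_1|\le z-u/z)=o(\varepsilon).$$
The strip $z-u/z<|Y_1|\le z$ has probability $(2e^u-2+o(1))\varepsilon$. Let $u\downarrow0$.

(c) Here $\mu=O(z\sigma)$, $\sigma_2/\sigma_1=1+O(|\gamma|\mu/\sigma^2)$ and $r_2-r_1=O(z/\sigma)$. The two conditional mean leads are
$$m=\mu-\Big(1-\rho\frac{\sigma_2}{\sigma_1}\Big)D_1(y),\qquad m'=-\mu-\Big(1-\rho\frac{\sigma_1}{\sigma_2}\Big)D_2(-y).$$
The first equals $\mu+O(\mu z/\sigma)-(1-\rho)D_1(y)$. Since $(1-\rho)\sigma/\tau=t$, this proves (7).

Now add the two leads and use Lemma 1. The cubic terms of $D_1(y)$ and $D_2(-y)$ cancel up to $O(z^4/\sigma^2)=O(1)$, so
$$m+m'=(1+\rho)\frac{\gamma\mu y}{\sigma_1+\sigma_2}-(1-\rho)\frac{\gamma y^2}{3}+O\Big(1+\frac{|\gamma|\mu z^2}{\sigma^2}\Big).$$
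Divide by $\tau$ and substitute for $\mu/\tau$ from (7). Because $|\gamma|t\le1$ and $z^2=O(\sigma)$,
$$\frac{m+m'}{\tau}=\frac{\gamma ty^2}{\sigma}\Big(\frac{1+\rho}{2}-\frac13\Big)+o(1+|x(y)|)=\omega+o(1+|x(y)|).$$
By (5), $\omega$ is bounded, so $\Phi(m'/\tau)=\Phi(\omega-x(y))+o(1)$ uniformly.

By the Berry–Esseen theorem, a sum of independent Bernoulli variables with standard deviation $s$ is within $O(1/s)$ of its normal approximation in Kolmogorov distance. With (6), this gives (8) and shows that ties have conditional probability $o(1)$. □

## S3 PROOFS OF PROPOSITIONS 1 AND 2

**Upper bound in Proposition 2.** The case $\kappa=\infty$ follows from (3). Let $\kappa<\infty$ and take any sequence of admissible problems. Since $z^2\sim2\ln(1/\varepsilon)$, Section S2 applies. Pass to a subsequence on which each rival $j$ has a fixed kind and its correlation $\rho_j$ with candidate 1 converges.

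Suppose some rival $j$ is far or degenerate. Enlarge the events in (3) using (4). By Lemma 2(a) or (b), the event indexed by $j$ adds only $o(\varepsilon)$ to the union. Thus $\mathbb P(\mathrm{miss})\le(d+o(1))\varepsilon$, which suffices because $f_d\ge d$.

Now suppose all rivals are regular, and let $K=\{j\ge2:\rho_j\to1\}$. For a rival outside $K$, $t$ is bounded away from zero. Then (7) gives $x_j(y)\to\infty$ for $y\le-z$, and (8) gives
$$\mathbb P(\{I=j\}\cap H_j)=o(\varepsilon)\qquad(j\ge2,\ j\notin K).\tag{9}$$

*Case $K\ne\emptyset$.* Choose $j\in K$ with the smallest risk. Apart from the events in (9), a miss implies one of the following:

- $L_l$ occurs for some $l\ne1,j$;
- $S_1\le S_j$ and $|Y_1|>z$;
- $S_j\le S_1$ and $|Y_j|>z$.

Indeed, if another member of $K$ wins with a high count, then (2) gives both $H_1$ and $H_j$. Here $\omega_j\to0$, so the two probabilities in (8) sum to $1+o(1)$. Integrating over $|y|>z$, the last two events have total probability at most $(2+o(1))\varepsilon$. Again $\mathbb P(\mathrm{miss})\le(d+o(1))\varepsilon$.

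*Case $K=\emptyset$.* By (8) and (9),
$$\mathbb P(\mathrm{miss})\le\mathbb P(L_1)+\int_z^{z+1}\Big[\min_{j\ge2}\Phi(x_j(y))+\sum_{j\ge2}\Phi(\omega_j-x_j(y))\Big]\varphi(y)\,dy+o(\varepsilon).$$
By (5), $\omega_j\le W+o(1)$. With $x=\min_jx_j(y)$, the bracket is at most $\Phi(x)+(d-1)\Phi(W-x)+o(1)$. This proves the upper bound.

**The extremal laws.** Fix $\kappa<\infty$ and $x_0\in\mathbb R$. Allow any fixed ratio $\varepsilon'/\varepsilon$, so that $z'=z+O(1/z)$. Choose $n$ so large that the root $r<1/2$ of $nr(1-r)=v$ tends to zero. For $\mu\in[0,\sigma z]$, use the following law, adding masses if patterns coincide.

| candidates that err | probability |
|---|---|
| all | $\rho_*r$ |
| only $h_1$ | $(1-\rho_*)r$ |
| only $h_j$, for each $j\ge2$ | $r/z$ |
| all except $h_1$ | $(1-\rho_*-1/z)r+\mu/n$ |
| none | the remainder |

Then $r_1=r$, $r_j=r+\mu/n\sim r$ and $\sigma_j^2\ge v$. Every rival is regular, with $\rho\to\rho_*$, $\gamma\to1$ and $\omega\to W$.

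By (7), $x(z)\to-\infty$ at $\mu=0$ and $x(z)\to+\infty$ at $\mu=\sigma z$. By continuity we may choose $\mu$ with $x(z)=x_0$. For $y=z+O(1/z)$, Lemma 1 then gives $x(y)\to x_0$. Consider three conditional laws.

1. Given $Y_1=-y$, (7) and (8) show that $h_1$ is the unique winner with probability tending to one.
2. Given $Y_1=y$, $(S_2-S_1)/\tau$ converges in law to $N(x_0,1)$. Differences between rivals have mean zero and variance $O(\sigma^2/z)=o(\tau^2)$. So $h_1$ is the unique winner with probability tending to $\Phi(x_0)$.
3. Given $Y_j=-y$ with $j\ge2$, the event $S_j<S_1$ has probability tending to $\Phi(W-x_0)$. Any other rival $l$ has the same risk as $j$ and correlation $1-(1+o(1))/z$ with it. By (6), $S_l-S_j$ has mean $(1+o(1))\sigma$ and variance $O(\sigma^2/z)$. So $h_j$ is the unique winner with probability tending to $\Phi(W-x_0)$.

By (4) and Lemma 1, for every fixed $u>0$ we eventually have $L_j\supseteq\{Y_j<-z-u/z\}$ and $H_1\supseteq\{Y_1>z'+u/z\}$. Integrating the three limits over these tails and letting $u\downarrow0$ gives
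$$\mathbb P(\mathrm{miss})\ge\varepsilon+(d-1)\varepsilon\,\Phi(W-x_0)+\varepsilon'\Phi(x_0)-o(\varepsilon).$$

Optimising over $x_0$ proves Proposition 2 for finite $\kappa$. Taking $x_0=W/2$ with $\kappa$ arbitrarily large proves Proposition 1. It also proves the case $\kappa=\infty$, since $M_d$ is nonincreasing in $v$. □

## S4 PROOF OF PROPOSITION 3

Here $\varepsilon=\varepsilon'=\alpha/2$ and $z>0$ are fixed.

**Making both tails nearly exact.** For $\mathrm{Bin}(n,r)$, integer $s$ and $u=(s+\frac12-nr)/\sigma$, the expansion of Uspensky (1937, Chapter VII) gives, uniformly,
$$F(s)=\Phi(u)+\frac{(1-2r)(1-u^2)\varphi(u)}{6\sigma}+O(\sigma^{-2}).$$
Put $a=nr-\frac12+(1-2r)(z^2-1)/6$. For $s=a\pm\sigma z+O(1)$, this reads $F(s)=\Phi((s-a)/\sigma)+O(\sigma^{-2})$.

Let $\sigma\to\infty$ through values for which $N=2z\sigma+2\sigma^{-1/2}$ is an integer. For integers $n\in[\sigma^3,2\sigma^3]$, define $r<1/2$ by $nr(1-r)=\sigma^2$. Then $r\asymp1/\sigma$ and $nr=\sigma^2/(1-r)$. As $n$ varies, $a$ moves a distance of order $\sigma$ in steps of size $O(\sigma^{-2})$.

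We can therefore choose $n$ with $a-\sigma z-\sigma^{-1/2}$ within $O(\sigma^{-2})$ of an integer $s_0$. Both $F(s_0)$ and $1-F(s_0+N)$ then equal $\Phi(-z-\sigma^{-3/2})+O(\sigma^{-2})$, which is eventually below $\varepsilon$. A candidate $h_1$ of risk $r$ thus has
$$\mathbb P(L_1\cup H_1)=\alpha-o(1/\sigma).$$

**Adding a rival.** Let $h_2$ err independently of $h_1$, with risk $r+g\sigma/n$ for a large constant $g$. Then $\sigma_2=\sigma+g/2+o(1)$. For bounded $y$, put
$$y_-=y-g+\frac{g^2/3-gy/6-3}{\sigma},\qquad y_+=y-g+\frac{g^2/6+gy/6+3}{\sigma}.$$
Substitution in Lemma 1 shows that $Q_1(y)-Q_2(y_-)$ and $Q_2(-y)-Q_1(-y_+)$ are each within $2+o(1)$ of 3. Both are therefore positive. By independence,
$$\mathbb P(I=2\mid Y_1=y)\ge\Phi(y_-),\qquad\mathbb P(I=2\mid Y_2=-y)\le\Phi(y_+).$$

Let $E_j$ be the event that candidate $j$'s own interval covers. By (4) and Lemma 1, $E_1\supseteq\{|Y_1|\le z\}$ and $E_2\subseteq\{|Y_2|\le z+5/\sigma\}$. Also
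$$\mathbb P(\mathrm{miss})=\mathbb P(E_1^c)+\mathbb P(I=2,\,E_1)-\mathbb P(I=2,\,E_2).$$
Expanding $\Phi(y_-)-\Phi(y_+)$ gives
$$\liminf\ \sigma\{\mathbb P(\mathrm{miss})-\alpha\}\ge\int_{-z}^z\varphi(y)\varphi(y-g)\Big(\frac{g^2}{6}-\frac{gy}{3}-6\Big)dy-10\,\varphi(z)\Phi(z-g).$$
For large $g$ the integrand is positive, and the range $[z-1/g,z]$ contributes at least a constant times $g\,\varphi(z-g)$. The subtracted term is $O(\varphi(z-g)/g)$. The right side is thus positive for large $g$. □

## S5 PROOFS OF PROPOSITIONS 4 AND 5

**Proposition 4.** A tie between $i$ and $j$ has probability zero unless $Z_i=Z_j$ almost surely. So $Z_J$ is almost surely unambiguous and continuous under perturbations of $(\theta,Z)$, and it has no atoms. Replacing $\Sigma$ by $(1-\eta)\Sigma+\eta\,\mathrm{Id}$ preserves (1). We may therefore assume that $\Sigma$ is nonsingular.

For $s\ge0$, let $T=s\theta+Z$ and
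$$p(s)=\sum_i\mathbb P\big(|Z_i|\le z,\ Z_j-Z_i\ge s(\theta_i-\theta_j)\ \text{for all }j\ne i\big).$$
This is the coverage when the smallest $T_i$ wins. Each summand is the measure of a box under a nondegenerate Gaussian law, so we may differentiate in its moving sides. Let $q_{ij}$ be the density of $T_i-T_j$ at zero, and let $A_{ij}$ be the event that $T_l\ge T_i$ for all $l\ne i,j$. Then
$$p'(s)=\sum_{\theta_i<\theta_j}(\theta_j-\theta_i)\,q_{ij}\,\mathbb E\big[(\mathbf 1\{|Z_i|\le z\}-\mathbf 1\{|Z_j|\le z\})\mathbf 1_{A_{ij}}\mid T_i=T_j\big].\tag{10}$$

Fix a term, and put $a=s(\theta_j-\theta_i)/2\ge0$ and $V=(Z_i+Z_j)/2$. Equal variances make $V$ independent of $Z_i-Z_j$. Given $T_i=T_j$, therefore, $V$ is a centred Gaussian, $Z_i=V+a$ and $Z_j=V-a$.

The regression coefficient of $Z_l$ on $V$ is $(\Sigma_{il}+\Sigma_{jl})/(1+\Sigma_{ij})$, which is at most one by (1). With the regression residuals held fixed, every $T_l-T_i$ is thus nonincreasing in $V$. Hence
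$$w(v)=\mathbb P(A_{ij}\mid T_i=T_j,\ V=v)$$
is nonincreasing. The function $k(v)=\mathbf 1\{|v+a|\le z\}-\mathbf 1\{|v-a|\le z\}$ is odd, and is nonpositive for $v>0$. The expectation in (10) is therefore
$$\mathbb E\big[(w(V)-w(-V))\,k(V)\,\mathbf 1\{V>0\}\big]\ge0.$$
So $p(1)\ge p(0)$, which is the first inequality.

For the second, let $N=\#\{j:Z_j<-z\}$. By central symmetry and $d\ge2$,
$$\mathbb P(|\min_jZ_j|>z)=\mathbb P(N\ge1)+\mathbb P(N=d)\le\mathbb EN=d\,\Phi(-z).\qquad\square$$

**Condition (1) cannot be dropped.** Let $Z_1,Z_3$ have correlation $-1/2$, let $Z_2=Z_1+Z_3$, and take $\theta=(-1,0,1)$. Every pair is nondegenerate and triple ties have conditional probability zero, so (10) still holds. As $s\downarrow0$, $w(v)$ tends to $\mathbf 1\{v<0\}$ for the pairs $(1,2)$ and $(2,3)$, and to $\mathbf 1\{v>0\}$ for $(1,3)$. Hence
$$\frac{p'(s)}{s}\to\frac{2e^{-2z^2/3}-4e^{-2z^2}}{\pi\sqrt3},$$
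which is negative at $z=1/2$.

**Proposition 5.** Write $\sigma=\sigma_1\to\infty$ and $\mu_j=n(r_j-r_1)$. Pass to a subsequence on which $\mu_j/\sigma\to\theta_j$ and $\mu_j/\sigma^2$ converges, both in $[0,\infty]$. Put
$$A=\{j:\theta_j<\infty\},\qquad A^+=\{j:\mu_j/\sigma^2\to0\}.$$
Since $\sigma_j^2\le\sigma^2+\mu_j$, we have $S_j-S_1=\mu_j+O_P(\sigma+\sqrt{\mu_j})$. It follows that $\hat\sigma/\sigma\to1$ in probability. With probability tending to one, $I\in A$ and the retained set lies between $A$ and $A^+$.

On $A^+$ we have $\sigma_j/\sigma\to1$. Pass to a further subsequence on which the correlations there converge to $\Sigma$. The identity
$$\operatorname{Var}(S_i-S_j)=n\,\mathbb P(\text{losses }i,j\text{ differ})-(\mu_i-\mu_j)^2/n$$
gives
$$1-\Sigma_{ij}=\lim\frac{n\,\mathbb P(\text{losses }i,j\text{ differ})}{2\sigma^2}.$$
Thus $\Sigma$ satisfies (1). The disagreement counts fluctuate by $O_P(\sigma)$, so the empirical form of the same identity shows that the empirical correlations on $A^+$ converge in probability to $\Sigma$.

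By the Lindeberg theorem, $((S_j-nr_j)/\sigma)_{j\in A}$ converges in law to $Z\sim N(0,\Sigma_A)$. By the continuity noted above, $(S_I-nr_I)/\sigma$ converges in law to $Z_J$. The standardised binomial distribution functions converge uniformly to $\Phi$. So the interval with tails $\Phi(-c)$ has limiting miss probability $\mathbb P(|Z_J|>c)$. This is at most $d\,\Phi(-c)$, by Proposition 4 if $|A|\ge2$ and directly if $|A|=1$. The claim for the factor $d/2$ follows.

Finally, let $c(\Sigma)$ be the $1-\alpha$ quantile of $|\min_jZ_j|$. This variable is atomless with connected support, so $c(\Sigma)$ is continuous in $\Sigma$. For $A\subseteq A'\subseteq A^+$, apply Proposition 4 on $A'$ with gaps zero on $A$ and tending to infinity elsewhere. This gives $c(\Sigma_{A'})\ge c(\Sigma_A)$, and hence $\hat c\ge c(\Sigma_A)-o_P(1)$. Therefore
$$\limsup\mathbb P(\mathrm{miss})\le\mathbb P(|Z_J|>c(\Sigma_A))\le\alpha.$$
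If all risks are equal, then $A$ contains every candidate, $\theta=0$ and $\hat c\to c(\Sigma)$ in probability. The limit is then exactly $\alpha$. □
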